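# Secure Aggregation with Heterogeneous Security Constraints and No Trusted Dealer: Exact Rates for Single-Node Observers and for Fully Associated Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing rate characterizations for secure aggregation with heterogeneous security constraints rely on a trusted dealer and on a one-way network in which each user has a single uplink. We study interactive protocols in which nodes generate their own randomness. Inputs are long, independent and uniform, and nodes are honest but curious. Nodes without inputs, other than the server, are deterministic relays or optional dealers, and no two of them may be adjacent. The directed network is otherwise arbitrary.

When observers do not collude, we determine the entire region of link rates and per-node randomness rates, for every such network and every choice of protected sets. The region is described by linear inequalities, and linear protocols attain it over every finite field.

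For hierarchical networks with two-way links between all users and all relays, we determine the optimal total randomness rate under arbitrary monotone families of protected sets and colluding user sets, and an arbitrary family of proper relay subsets that collude with the server. Suppose that any $s$ of the $K$ inputs must be hidden from the server, $j$ of the $U$ relays and $t$ users together, where $s+t<K$. The optimal rate is then
$$\Big(\tfrac{U}{U-j}(s+t)-(K-1)\Big)^+ .$$
Whenever this rate is zero, a constant number of random symbols gives perfect security for arbitrarily long inputs. For coalitions in general networks, we prove achievability only.

## I. Introduction

In federated learning, a server needs the sum of the users' model updates and should learn nothing else. Secure aggregation provides this guarantee [2]. Its information-theoretic study asks how much communication and randomness the guarantee costs [3].

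Two features of the problem have received particular attention. The first is topology. Hierarchical secure aggregation (HSA) places relays between the users and the server, and it has been studied on trees [5], cyclic networks [6] and biregular networks [7]. The second is heterogeneity: only prescribed sets of inputs have to be hidden from prescribed coalitions [4], [8]. Li, Zhang, Lv, Fan, Chen and Caire [1] combine the two features on a tree. They determine the optimal source key rate in two regimes and bound it in a third. Their guiding question is how topology and the level of protection determine the randomness that must be consumed.

These works obtain their keys from a trusted dealer. However, [1] observes that an input which need not be protected can act as a key, as in weakly secure network coding [14]. On a tree this helps only against the server, because an input can mask another only after the two have been added. A network with downlinks or peer links can carry the entropy of one user's input to another user, which suggests that the inputs might replace the dealer altogether. We determine how far this is possible.

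Protocols without a dealer have been studied when all inputs are protected. On complete networks, the number of random bits for a private sum is known up to logarithmic factors [9], [10]. Sun [13] recently found the exact region of total communication and individual randomness for long inputs under threshold collusion. For incomplete networks and non-colluding observers, [11] and [12] relate randomness to connectivity, and [12] gives the exact worst case over $k$-connected graphs for one-bit inputs. These results do not give the rates of an arbitrary given network, and they do not treat heterogeneous protection.

The main difficulty is that randomness can be reused. A symbol that one observer has seen may still hide a message from another, and the best reuse sends masks around the cycles of the network. A converse must account for all such reuse by nonlinear protocols with many rounds. A scheme must carry it out causally and with no leakage.

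### A. Summary of Contributions

The network model is the one described in the abstract and in Section II.

- For non-colluding observers with arbitrary protected sets, we characterize the full communication and randomness region (Theorem 1). This covers all networks in which every node other than the server holds an input. It also covers all three-layer hierarchies, with any user association, with or without downlinks, and with or without a dealer.
- For fully associated two-way hierarchies without a dealer, we find the optimal total randomness rate under arbitrary heterogeneous constraints and arbitrary collusion with the server (Theorem 2).
- Both results use one linear scheme, which applies to arbitrary coalitions (Theorem 3).

The converse measures each message against its receiver's past, as in the theory of information cost [15]. The scheme builds on algebraic network coding for cyclic networks [16] and for sums [17]. Its security proof uses the noncommutative rank theorem [18], [19].

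*Notation.* We write $[n]=\{1,\dots,n\}$, $a^+=\max(a,0)$ and $x(A)=\sum_{a\in A}x_a$. Entropies are in $q$-ary units. For a node set $A$, the sets $\mathrm{out}(A)$, $\mathrm{in}(A)$ and $\mathcal E[A]$ consist of the links leaving $A$, entering $A$ and lying inside $A$.

## II. Problem Statement

### A. Network Model

The network is a directed graph $(\mathcal V,\mathcal E)$ of private noiseless links, possibly with cycles. Its *terminals* $\mathcal N=\mathcal K\cup\{\sigma\}$ are a set $\mathcal K$ of $K$ users and a server $\sigma$. The remaining nodes are *helpers*, of two kinds. A *relay* has no randomness, and a *dealer* has no incoming links. There may be no helpers at all. We assume throughout that **every link has a terminal at one or both ends**.

User $k$ holds an input $W_k$ that is uniform on $\mathbb F_q^L$. Each terminal or dealer $v$ holds private randomness $Z_v$. All these variables are mutually independent. A missing input or missing randomness is treated as a constant.

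A protocol is a finite sequence of messages $M_1,M_2,\dots$, each sent on a prescribed link. Each message is a function of the sender's input, its randomness and the messages it has received. Let $O_A$ consist of the inputs of the nodes in $A$ and all messages that they send or receive. Let $O_A^\tau$ be the part of $O_A$ available before $M_\tau$. With $W_\Sigma=\sum_kW_k$, we require
$$\text{[Recovery]}\qquad H(W_\Sigma\mid O_\sigma)=0. \tag{1}$$
By Lemma 1 below, conditioning also on $Z_\sigma$ would make no difference.

### B. Security Model

A *security list* is any collection of pairs $(S,C)$. Here $S\subseteq\mathcal K$ is a protected set, and $C\subseteq\mathcal V$ is a nonempty coalition disjoint from $S$. For each pair we require
$$\text{[Security]}\qquad I(W_S;O_C,Z_C)=0. \tag{2}$$
The list need not have a product form, so different observers may be barred from different inputs.

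*Remark 1.* For $\sigma\in C$, the usual constraint is $I(W_S;O_C,Z_C\mid W_\Sigma,W_C)=0$. If some user lies outside $S\cup C$, then $W_S$ is independent of $(W_\Sigma,W_C)$, and this constraint is equivalent to (2). Otherwise it is equivalent to (2) with one user removed from $S$.

**Performance Metrics.** Let $c\in\mathbb R_{\ge0}^{\mathcal E}$ and $r\in\mathbb R_{\ge0}^{\mathcal V}$, with $r_v=0$ at relays. The pair $(c,r)$ is *achievable* if, for every $\epsilon>0$, some protocol satisfying (1) and (2) sends at most $(c_e+\epsilon)L$ symbols on each link $e$ and has $H(Z_v)\le(r_v+\epsilon)L$ at each node. Let $\mathcal R^*$ be the set of achievable pairs. The optimal total randomness rate is $R^*=\inf\{r(\mathcal V):(c,r)\in\mathcal R^*\}$.

### C. Auxiliary Definitions

Let $x\in\mathbb R_{\ge0}^{\mathcal E}$ and $\rho\in\mathbb R_{\ge0}^{\mathcal V}$, with $\rho_v=0$ at relays.

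**Definition 1 (Hidden rate).** For $A\subseteq\mathcal V$ and $v\in\mathcal V$, put
$$\omega(A)=|A\cap\mathcal K|+\rho(A),\qquad p(A)=\omega(A)-x(\mathrm{out}(A)),\qquad d_v=-p(\{v\}).$$

Thus $p(A)$ is the entropy created in $A$ minus the information that leaves $A$. The quantity $d_v$ is the part of the output of $v$ that must be recycled from what $v$ receives. Summing $d_v$ over $A$ gives
$$p(A)=x(\mathcal E[A])-d(A). \tag{3}$$

**Definition 2 (Admissible family).** A family $\mathcal A=(A_1,\dots,A_m)$ of subsets of $\mathcal V\setminus C$, with $m\ge0$, is *admissible* for $(S,C)$ if each set contains a terminal and no terminal lies in two sets. Helpers may lie in several sets. A set is *protected* if all its terminals belong to $S$. Let $\kappa(\mathcal A)$ be the number of protected sets plus the number of users of $S$ that lie in no set.

**Definition 3 (Feasibility).** The pair $(x,\rho)$ is *feasible* if the following conditions hold.

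- **(F1)** $x(\mathrm{out}(A))\ge1$ whenever $A$ contains a user and does not contain $\sigma$.
- **(F2)** $d_v\ge0$ for every node $v$.
- **(F3)** For every listed pair $(S,C)$ and every admissible family,
$$p(\mathcal V\setminus C)\ \ge\ \kappa(\mathcal A)+\sum_{i=1}^m p(A_i).$$

Condition (F3) says that the entropy hidden from $C$ must cover the entropy hidden inside each $A_i$, together with $\kappa(\mathcal A)$ protected partial sums.

We will also use a second form of (F3). Let $B$ be the set of terminals outside $C$ that lie in no $A_i$. Let $m_h$ be the number of sets containing helper $h$, and let $\mathcal E_{\mathcal A}=\mathcal E[\mathcal V\setminus C]\setminus\bigcup_i\mathcal E[A_i]$. Every link has a terminal end, so the sets $\mathcal E[A_i]$ are disjoint. By (3), condition (F3) is therefore equivalent to
$$x(\mathcal E_{\mathcal A})+\sum_{\text{helpers }h\notin C}(m_h-1)\,d_h\ \ge\ \kappa(\mathcal A)+d(B). \tag{4}$$

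## III. Main Results

**Theorem 1.** *Consider any network of Section II-A and any security list in which every coalition is a single node. Then*
$$\mathcal R^*=\{(c,r):\ \text{there is a feasible }(x,\rho)\text{ with }x\le c\text{ and }\rho\le r\}.$$

In particular, $R^*$ is the value of a finite linear program and does not depend on $q$.

**Corollary 1.** *Suppose that there are no helpers, all links are two-way, the underlying graph is $(s+2)$-connected, and $K\ge2s+2$. Then every set of at most $s$ inputs can be hidden from every single node outside that set, using $L/2+O(1)$ symbols per link and $O(1)$ random symbols in total.*

The next result allows arbitrary collusion. A *fully associated hierarchy* has $K\ge2$ users, relays $[U]$ and no dealer. Its links are $(k,h)$, $(h,k)$ and $(h,\sigma)$ for all users $k$ and relays $h$.

As in [1], let $\boldsymbol{\mathcal S}$ and $\boldsymbol{\mathcal T}$ be nonempty monotone families of user sets. Assume that $\mathcal P=\bigcup_{S\in\boldsymbol{\mathcal S}}S$ is nonempty. Let $\boldsymbol{\mathcal J}$ be a nonempty family of proper subsets of $[U]$. For all $S\in\boldsymbol{\mathcal S}$, $T\in\boldsymbol{\mathcal T}$ and $J\in\boldsymbol{\mathcal J}$, the coalition $\{\sigma\}\cup J\cup T$ must learn nothing about $W_S$ beyond $W_\Sigma$ and $W_T$. By Remark 1 and monotonicity, this requirement is (2) for all $J\in\boldsymbol{\mathcal J}$ and all $(S,T)$ in
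$$\mathcal L=\{(S,T)\in\boldsymbol{\mathcal S}\times\boldsymbol{\mathcal T}:\ S\ne\emptyset,\ S\cap T=\emptyset,\ S\cup T\ne\mathcal K\}.$$
Define
$$\lambda=\min\{a([U]):\ a\ge0,\ a([U]\setminus J)\ge1\ \text{for all }J\in\boldsymbol{\mathcal J}\}. \tag{5}$$
Note that $\lambda\ge1$.

**Theorem 2.** *For a fully associated hierarchy with these constraints and unrestricted link rates,*
$$R^*=(\mu^*-K+1)^+,$$
*where $\mu^*$ is the optimal value of the linear program*
$$\begin{aligned}
\min_b\ \ &\max_{(S,T)\in\mathcal L}\ b(S\cup T)\\
\text{s.t.}\ \ &b_k=\lambda\ \ (k\in\mathcal P),\qquad b_k\ge1\ \ (k\in\mathcal K\setminus\mathcal P),\\
&b(\mathcal K\setminus(S\cup T))\ge\lambda\quad\text{for all }(S,T)\in\mathcal L.
\end{aligned}\tag{6}$$
*If $\mu^*\le K-1$, then $O(1)$ random symbols suffice for arbitrarily large $L$.*

Under threshold constraints every user is protected, so (6) has the single feasible point $b\equiv\lambda$. This gives the following formula.

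**Corollary 2.** *In a fully associated hierarchy, let $\boldsymbol{\mathcal S}$, $\boldsymbol{\mathcal T}$ and $\boldsymbol{\mathcal J}$ contain all sets of size at most $s\ge1$, $t$ and $j<U$, respectively. Then $\lambda=U/(U-j)$ and*
$$R^*=\Big(\frac{U}{U-j}\,\min\{s+t,K-1\}-(K-1)\Big)^+ .$$

Both theorems use the following achievability result.

**Theorem 3.** *For any network of Section II-A and any security list, every feasible $(x,\rho)$ belongs to $\mathcal R^*$. If $(x,\rho)$ is rational, there is an integer $\ell$ with the following property. For all multiples $L$ of $\ell$, a linear protocol satisfies (1) and (2) with $x_eL+O(1)$ symbols on link $e$ and $\rho_vL+O(1)$ uniform random symbols at node $v$.*

All $O(1)$ terms depend on the instance but not on $L$. The results have three main consequences.

1. **Heterogeneous protection can remove the linear cost of randomness.** With a dealer and a star network, the rate for threshold constraints is $\min\{s+t,K-1\}$ [4]. In Corollary 2 the rate is zero whenever $s+t\le(K-1)(1-j/U)$. With two relays, either of which may collude, the protected and colluding users may together be almost half of all users.
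2. **The saving comes from the downlinks.** If they are removed from the fully associated hierarchy, each user in $\mathcal P$ needs randomness at rate at least $\lambda-1$, even when inputs are protected only one at a time (Remark 2).
3. **The dealer model is included when there is no collusion.** The rate of a dealer-to-user link is that user's individual key rate, and the dealer's randomness rate is the source key rate. The dealer can also supply the users' $O(1)$ private symbols. Theorem 1 therefore gives the joint region of communication, individual key and source key rates of HSA without collusion, for every user association.

## IV. Proof of Theorem 1

Achievability is a special case of Theorem 3. We prove the converse and then Corollary 1.

### A. General Converse Proof

We begin with the standard rectangle property of protocols.

**Lemma 1.** *Given any initial segment of the messages, the pairs $(W_v,Z_v)$ are independent across nodes. The conditional law of $(W_v,Z_v)$ depends only on the messages on the links at $v$.*

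*Proof.* A given sequence of messages occurs exactly when each node, on receiving its part of the sequence, sends its own part. This is a product event, and its factor at $v$ involves only the links at $v$. ∎

For a protocol satisfying (1) and (2), define
$$x_e=\frac1L\sum_{\tau\text{ sent on }e}H(M_\tau\mid O^\tau_{\mathrm{head}(e)}),\qquad 
\rho_v=\frac1L\sum_{\tau\text{ sent by }v}H(M_\tau\mid O_v^\tau).$$
The quantity $Lx_e$ is at most the number of symbols sent on $e$. Each term of $L\rho_v$ equals $I(M_\tau;Z_v\mid O^\tau_v)$, so the chain rule gives $L\rho_v\le H(Z_v)$. In particular, $\rho_v=0$ at relays.

**Lemma 2.** *For every $A\subseteq\mathcal V$, we have $H(O_{\mathcal V}\mid O_{\mathcal V\setminus A})\ge Lp(A)$. Equality holds if $\mathcal V\setminus A$ is a single node.*

*Proof.* For a node set $X$, expand $H(O_X)$ by the chain rule in time order. The inputs contribute $|X\cap\mathcal K|L$. A message sent by a node of $X$ contributes at most its term in $L\rho$. A message entering $X$ from outside contributes at most its term in $Lx$. Hence
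$$H(O_X)\le L\big(\omega(X)+x(\mathrm{in}(X))\big).$$
Equality holds for a single node by the definitions. It also holds for $X=\mathcal V$, because Lemma 1 gives $H(M_\tau\mid O^\tau_{\mathcal V})=H(M_\tau\mid O^\tau_v)$ for the sender $v$. Subtracting the relation for $X=\mathcal V\setminus A$ from the one for $X=\mathcal V$ proves the lemma. ∎

We now show that $(x,\rho)$ is feasible.

*Condition (F1).* Let $k\in A$ be a user, let $\sigma\notin A$, and put $\Gamma=(W_{\mathcal K\setminus\{k\}},Z_{\mathcal V})$. By (1), $W_k$ is determined by $\Gamma$ and $O_{\mathcal V\setminus A}$. Given $\Gamma$, a message sent by a node outside $A$ is determined by that node's past. Therefore
$$L\le H(O_{\mathcal V\setminus A}\mid\Gamma)\le Lx(\mathrm{out}(A)).$$

*Condition (F2).* Every message at $v$ is seen at the other end of its link. If $v$ is a user, its input is determined by $W_\Sigma$ and the other inputs. Thus $H(O_{\mathcal V}\mid O_{\mathcal V\setminus\{v\}})=0$, and Lemma 2 gives $p(\{v\})\le0$.

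*Condition (F3).* Fix $(S,C)$ with $|C|=1$ and an admissible family. Let $\Xi$ list the input sum of each protected set and the input of each user of $S$ that lies in no set. These are $\kappa(\mathcal A)$ independent uniform vectors, and all are functions of $W_S$. By (2),
$$H(\Xi\mid O_C)=\kappa(\mathcal A)L.$$

For every $i$, the list $\Xi$ is a function of $O_{\mathcal V\setminus A_i}$. Indeed, the only entry that can involve inputs in $A_i$ is the sum of $A_i$ itself. That entry occurs only if $A_i$ is protected. In that case $\sigma\notin A_i$, and the entry is determined by $W_\Sigma$ and the inputs outside $A_i$.

Put $N_i=A_i\cap\mathcal N$. The sets $C$ and $N_{i'}$, for $i'\ne i$, lie outside $A_i$. Lemma 2 and the chain rule now give
$$\begin{aligned}
Lp(\mathcal V\setminus C)&=H(O_{\mathcal V}\mid O_C)\\
&\ge H(\Xi\mid O_C)+\sum_iH(O_{N_i}\mid O_C,\Xi,O_{N_1},\dots,O_{N_{i-1}})\\
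&\ge\kappa(\mathcal A)L+\sum_iH(O_{N_i}\mid O_{\mathcal V\setminus A_i}).
\end{aligned}$$
Every link has a terminal end, so $O_{N_i}$ and $O_{\mathcal V\setminus A_i}$ together determine $O_{\mathcal V}$. By Lemma 2, the $i$th term of the last sum is at least $Lp(A_i)$. This proves (F3).

If $(c,r)$ is achievable, we obtain a feasible pair with $x\le c+\epsilon$ and $\rho\le r+\epsilon$ for every $\epsilon>0$. Compactness completes the converse. ∎

### B. Proof of Corollary 1

Take $x\equiv1/2$ and $\rho\equiv0$. Conditions (F1) and (F2) hold because every cut has at least two edges.

For (F3), let $C=\{v\}$. Let $\kappa'\le s$ be the number of protected sets, and put $B_0=(B\cap\mathcal K)\setminus S$. Let $\partial A$ count the undirected edges leaving $A$ in the graph with $v$ deleted, and let $e(B,v)$ count the edges between $B$ and $v$. We have $e(B,v)\le|B|\le|B_0|+s-\kappa'+1$. The slack in (F3) is therefore
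$$|B_0|-\kappa'+\tfrac12\Big(\sum_i\partial A_i-e(B,v)\Big)\ \ge\ \tfrac12\Big(|B_0|+\sum_i\partial A_i-s-1-\kappa'\Big).$$

If the family is the single set $\mathcal V\setminus\{v\}$, the slack is zero. In all other cases each $\partial A_i$ is at least $s+1$, and the right side is nonnegative:

- If $m\ge2$, this follows from $\kappa'\le s$.
- If $m=1$, it follows from $|B_0|\ge\kappa'$, since $\kappa'=1$ forces $|B_0|\ge K-1-s\ge1$.
- If $m=0$, it follows from $|B_0|\ge K-1-s\ge s+1$.

Theorem 3 now applies. ∎

## V. Proof of Theorem 2

A small example shows how inputs can replace keys.

**Example 1.** Take $K=3$ and $U=2$. Each single input must be hidden from the server colluding with either relay, and no user colludes. Corollary 2 gives $R^*=0$.

User 2 draws one random symbol $A_0$, and user 3 draws one random symbol $B_0$. For $i=1,\dots,L$ they form
$$A_i=W_2(i)+B_{i-1},\qquad B_i=W_3(i)+A_{i-1}.$$
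Every $A_i$ is sent through relay 1 to users 1 and 3. Every $B_i$ is sent through relay 2 to users 1 and 2. User 1 recovers $W_2$ and $W_3$, and sends $W_\Sigma$ to the server through either relay.

The map from $(A_0,B_0,W_1,W_2,W_3)$ to $(A,B,W_\Sigma)$ is a bijection. Hence $B$ is uniform given the view $(A,W_\Sigma)$ of relay 1 and the server. Up to terms known from this view, the symbols $W_1(i)$, $W_2(i)$ and $W_3(i)$ equal $B_{i-1}-B_i$, $-B_{i-1}$ and $B_i$. Each of these three sequences is uniform on $\mathbb F_q^L$. The argument for relay 2 is symmetric. Two random symbols thus suffice for every $L$.

### A. General Converse Proof

The following is a fractional Shearer-type inequality [20]. A related averaging argument appears in [13].

**Lemma 3.** *For every user set $A$ and every random variable $\Gamma$,*
$$H(O_A\mid\Gamma)\ge\lambda\min_{J\in\boldsymbol{\mathcal J}}H(W_A\mid O_J,\Gamma).$$

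*Proof.* Given all messages, $W_k$ is independent of the other inputs by Lemma 1, and it is determined by them by (1). It is therefore a function of the messages. By Lemma 1 again, it is a function of the messages at $k$ alone.

Let $X_h$ collect all messages between $A$ and relay $h$, so that $W_A$ is a function of $X_{[U]}$. The dual of (5) gives weights $\pi_J\ge0$ with $\sum_J\pi_J=\lambda$ and $\sum_{J\not\ni h}\pi_J\le1$ for each $h$. Then
$$\begin{aligned}
H(O_A\mid\Gamma)&\ge\sum_hH(X_h\mid X_{[h-1]},\Gamma)\\
&\ge\sum_J\pi_J\,H(X_{[U]\setminus J}\mid X_J,\Gamma)\ \ge\ \sum_J\pi_J\,H(W_A\mid O_J,\Gamma).
\end{aligned}$$
This proves the lemma. ∎

*Remark 2.* Lemma 3 gives $H(O_k)\ge\lambda L$ for $k\in\mathcal P$. Without downlinks, $O_k$ is a function of $(W_k,Z_k)$, so $H(Z_k)\ge(\lambda-1)L$.

Fix $(S,T)\in\mathcal L$ and put $F=\mathcal K\setminus(S\cup T)$. The sum of the inputs in $S$ is determined by $W_F$, $W_T$ and $W_\Sigma$. By (2), $W_F$ therefore has entropy at least $L$ given the view of any coalition $\{\sigma\}\cup J\cup T$. Lemma 3 yields
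$$H(O_S\mid O_{\{\sigma\}\cup T})\ge\lambda|S|L,\qquad H(O_F\mid O_{\{\sigma\}\cup T})\ge\lambda L. \tag{7}$$

As in [1] and [4], we next extract a feasible point of the linear program from the protocol. Let $\mathcal U=\mathcal K\setminus\mathcal P$. Define $g(\emptyset)=0$, and for nonempty $A\subseteq\mathcal U$ define
$$g(A)=H(O_{\{\sigma\}\cup A})/L-1.$$
Since $H(O_\sigma)\ge L$, the function $g$ is submodular. Since $W_\Sigma$ is independent of $W_A$, we also have $g(A)\ge|A|$.

Start from the all-one vector on $\mathcal U$. Raise its coordinates as far as the constraints $b(A)\le g(A)$ allow. Every coordinate then lies in a tight set, and unions of tight sets are tight by submodularity. We obtain $b\ge1$ with
$$b(A)\le g(A)\quad(A\subseteq\mathcal U),\qquad b(\mathcal U)=g(\mathcal U).$$
Set $b_k=\lambda$ for $k\in\mathcal P$.

This vector is feasible for (6). If $F$ meets $\mathcal P$, then $b(F)\ge\lambda$. Otherwise $\mathcal U\setminus F\subseteq T$, and (7) gives
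$$b(F)\ge g(\mathcal U)-g(\mathcal U\setminus F)\ge H(O_F\mid O_{\{\sigma\}\cup T})/L\ge\lambda.$$

Finally, expand $H(O_{\{\sigma\}\cup T\cup S})$ in three steps:

1. The nodes $\{\sigma\}\cup(T\cap\mathcal U)$ contribute at least $(1+b(T\cap\mathcal U))L$.
2. Each user $k\in T\cap\mathcal P$, taken in turn, contributes at least $\lambda L$. This is (7) for the pair consisting of $\{k\}$ and the earlier members of $T$, which lies in $\mathcal L$ by monotonicity.
3. The set $S$ contributes at least $\lambda|S|L$, by (7).

Thus, for every $(S,T)\in\mathcal L$,
$$KL+\sum_vH(Z_v)\ge H(O_{\mathcal V})\ge(1+b(S\cup T))L.$$
It follows that $R^*\ge(\mu^*-K+1)^+$. ∎

### B. General Achievable Scheme

Take rational optimal solutions $a$ of (5) and $b$ of (6), and put $\bar a_h=a_h/\lambda$. Then $\bar a([U])=1$, and $\bar a([U]\setminus J)\ge1/\lambda$ for every $J\in\boldsymbol{\mathcal J}$. Define
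$$\Lambda=\max\{K,\mu^*+1\},\qquad\delta=b(\mathcal K)-\Lambda+1.$$

We claim that $\delta\ge\lambda$. If $\Lambda=K$, this holds because $b\ge1$ and some $b_k$ equals $\lambda$. If $\Lambda=\mu^*+1$, then $\delta=b(\mathcal K\setminus(S\cup T))\ge\lambda$ for a pair attaining the maximum in (6).

In particular, $K\le\Lambda\le b(\mathcal K)$. We can therefore choose rational numbers $\alpha_k\in[1,b_k]$ with sum $\Lambda$. Set
$$x_{(k,h)}=\alpha_k\bar a_h,\qquad x_{(h,k)}=(b_k-\alpha_k)\bar a_h,\qquad x_{(h,\sigma)}=\bar a_h,$$
$$\rho_k=\alpha_k-1,\qquad\rho_\sigma=0.$$
The total randomness rate is $\Lambda-K=(\mu^*-K+1)^+$. It remains to check feasibility.

For (F1), a cut separating user $k$ from $\sigma$ contains $(k,h)$ or $(h,\sigma)$ for each $h$. Each of these links has rate at least $\bar a_h$. For (F2), we have $d_k=d_\sigma=0$ and $d_h=\delta\bar a_h$.

For (F3), fix $C=\{\sigma\}\cup J\cup T$, a protected set $S$ with $(S,T)\in\mathcal L$, and an admissible family. For $h\notin J$, let $F_h$ be the set of users outside $T$ that share no set of the family with $h$. Inequality (4) becomes
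$$\sum_{h\notin J}\bar a_h\big[\,b(F_h)+(m_h-1)\delta\,\big]\ge\kappa(\mathcal A).$$
It suffices to show that every bracket is at least $\lambda\kappa(\mathcal A)$.

- Suppose $m_h=0$. The bracket equals $\Lambda-1-b(T)\ge b(S)=\lambda|S|\ge\lambda\kappa(\mathcal A)$.
- Suppose $m_h\ge1$, and let $m'_h$ count the protected sets containing $h$. Every other item counted by $\kappa(\mathcal A)$ supplies a distinct user of $S\cap F_h$. These users contribute at least $\lambda(\kappa(\mathcal A)-m'_h)$ to $b(F_h)$. If $m'_h\le m_h-1$, the term $(m_h-1)\delta$ supplies the remainder. If $m'_h=m_h$, then $F_h$ also contains $\mathcal K\setminus(S\cup T)$, which supplies the one further $\lambda$ that is needed.

Theorem 3 completes the proof. When $\mu^*\le K-1$ we have $\rho=0$, which gives the $O(1)$ statement. ∎

## VI. Proof of Theorem 3

The feasible pairs form a rational polyhedron, in which rational points are dense. We may therefore assume that $(x,\rho)$ is rational. Let $\ell$ be a positive integer that makes all $\ell x_e$ and $\ell\rho_v$ integers.

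We work over the infinite field $\mathbb K=\mathbb F_q(D)$, where $D$ represents a delay of one round. Its elements are expanded as Laurent series in $D$.

### A. Local Equations

Link $e$ carries a vector in $\mathbb K^{\ell x_e}$. Let $M$ be the concatenation of these vectors. The scheme has the following free parameters, all with entries in $\mathbb K$:

- For each node $v$, matrices $\mathbf P_v$ and $\mathbf Q_v$ with $\ell\rho_v$ and $\ell d_v$ rows. They are supported on the columns of the links at $v$.
- For each link $e$ between two terminals, an $\ell\times\ell x_e$ matrix $\boldsymbol\Phi_e$.
- For each helper $h$, an $\ell\times\ell d_h$ matrix $\mathbf J_h$.

A second subscript $e$ denotes the block of columns belonging to link $e$. We define a matrix $\boldsymbol\Phi_v$, supported on the links at $v$, as follows. For a link $e=(u,w)$ between terminals, put $\boldsymbol\Phi_{u,e}=\boldsymbol\Phi_e=-\boldsymbol\Phi_{w,e}$. For a link $e$ in either direction between a helper $h$ and a terminal $u$, put $\boldsymbol\Phi_{h,e}=\mathbf J_h\mathbf Q_{h,e}=-\boldsymbol\Phi_{u,e}$. Then $\sum_v\boldsymbol\Phi_v=0$.

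Given local data $w_k\in\mathbb K^\ell$ and $z_v\in\mathbb K^{\ell\rho_v}$, impose
$$\boldsymbol\Phi_kM=w_k\quad(k\in\mathcal K),\qquad\mathbf P_vM=z_v,\qquad\mathbf Q_vM=0\quad(v\in\mathcal V). \tag{8}$$
Every helper satisfies $\boldsymbol\Phi_hM=\mathbf J_h\mathbf Q_hM=0$. Hence
$$-\boldsymbol\Phi_\sigma M=\sum_kw_k. \tag{9}$$

Node $v$ has $\ell(\omega(\{v\})+d_v)=\ell x(\mathrm{out}(v))$ equations, one for each outgoing coordinate. So (8) is a square system $\mathbf NM=(w,z,0)$. Let $\mathbf N_v$ be the rows belonging to $v$, and let $\mathbf N_v^{\rm out}$ be the square block of $\mathbf N_v$ on the outgoing links of $v$.

Call the parameters *causal* if two conditions hold:

1. Every $\mathbf N_v^{\rm out}$ is invertible.
2. For every link $e$ into $v$ that does not come from a dealer, the entries of $(\mathbf N_v^{\rm out})^{-1}\mathbf N_{v,e}$ lie in $D\,\mathbb F_q[[D]]$.

For causal parameters, $\mathbf N$ is invertible. To see this, multiply the rows of each $v$ by $(\mathbf N_v^{\rm out})^{-1}$. The result is block triangular. Its diagonal block for the dealer links is the identity, and its other diagonal block is the identity modulo $D$.

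**Lemma 4.** *Under (F1) and (F2), no nonzero polynomial in the parameters vanishes at all causal choices.*

*Proof.* We first construct one causal choice, ignoring dealer links for the moment.

For each user or relay $v$, let $\boldsymbol\Theta_v$ be a matrix from its incoming to its outgoing coordinates, with entries in $D\,\mathbb F_q[D]$. Put $\boldsymbol\Theta_\sigma=0$, and assemble these blocks into a matrix $\boldsymbol\Theta$. Let $\boldsymbol\Psi_0$ have $\ell$ rows and be supported on the links into $\sigma$. Put $\boldsymbol\Psi=\boldsymbol\Psi_0(\mathbf I-\boldsymbol\Theta)^{-1}$. Then
$$\boldsymbol\Psi_{\mathrm{in}(v)}=\boldsymbol\Psi_{\mathrm{out}(v)}\boldsymbol\Theta_v\qquad(v\ne\sigma).$$

Fix a user $k$. Replace each link $e$ by $\ell x_e$ parallel links. By (F1) and Menger's theorem, there are $\ell$ link-disjoint simple paths from $k$ to $\sigma$. Put $D$ in the entries of $\boldsymbol\Theta$ that join consecutive links of these paths, and zero elsewhere. Let $\boldsymbol\Psi_0$ select the last links of the paths. Then $\boldsymbol\Psi_{\mathrm{out}(k)}$ has rank $\ell$.

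Thus, for each $k$, some minor of $\boldsymbol\Psi_0\,\mathrm{adj}(\mathbf I-\boldsymbol\Theta)$ on the columns $\mathrm{out}(k)$ is a nonzero polynomial in the entries of $\boldsymbol\Theta$ and $\boldsymbol\Psi_0$. The set $D\,\mathbb F_q[D]$ is infinite, so one choice gives rank $\ell$ for all users at once.

Fix this choice, and set the parameters as follows:

- On links between terminals, put $\boldsymbol\Phi_e=\boldsymbol\Psi_e$.
- At a relay, put $\mathbf Q_h=[\mathbf I,-\boldsymbol\Theta_h]$ and $\mathbf J_h=\boldsymbol\Psi_{\mathrm{out}(h)}$. Outgoing columns are written first.
- At a user, we now have $\boldsymbol\Phi_k=\boldsymbol\Psi_{\mathrm{out}(k)}[\mathbf I,-\boldsymbol\Theta_k]$. Complete $\boldsymbol\Psi_{\mathrm{out}(k)}$ to an invertible matrix by adding rows $\boldsymbol\Pi_k$. Let $\mathbf P_k$ and $\mathbf Q_k$ together be $\boldsymbol\Pi_k[\mathbf I,-\boldsymbol\Theta_k]$.
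- At the server and at each dealer, let $\mathbf P_v$ and $\mathbf Q_v$ together be $[\mathbf I,0]$.
- Set all remaining parameters to zero.

This choice is causal. The entries of $\mathbf N$ are polynomials in the parameters, and matrix inversion is $D$-adically continuous. Hence, for $n$ large enough, causality survives the addition of arbitrary elements of $D^n\mathbb F_q[D]$ to the parameters. The causal choices therefore contain a product of infinite sets, and no nonzero polynomial vanishes on such a product. ∎

For a listed pair $(S,C)$, let $\mathbf N_{S,C}$ consist of the rows $\boldsymbol\Phi_k$ for $k\in S$ and $\mathbf Q_v$ for $v\notin C$, restricted to the columns of $\mathcal E[\mathcal V\setminus C]$.

**Lemma 5.** *Under (F2) and (F3), there is an integer $\ell_0$ such that, whenever $\ell_0$ divides $\ell$, some choice of parameters gives $\mathbf N_{S,C}$ full row rank.*

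The proof is deferred to Section VII. Full row rank is witnessed by a nonzero minor. By Lemmas 4 and 5, we can therefore fix $\ell$ and causal parameters for which every $\mathbf N_{S,C}$ has full row rank.

### B. General Achievable Scheme

Fix a listed pair and a vector $\Delta\in\mathbb K^{\ell|S|}$. By full row rank, there is a vector $M'$, depending linearly on $\Delta$, such that:

- $M'$ vanishes on every link with an end in $C$;
- $\boldsymbol\Phi_kM'=\Delta_k$ for $k\in S$;
- $\mathbf Q_vM'=0$ for all $v$.

Write $\mathbf NM'=(w',z',0)$, and let $\mathbf T_{S,C}$ be the matrix of the map $\Delta\mapsto(w',z')$. Then $w'_S=\Delta$, and the components of $(w',z')$ at nodes of $C$ are zero.

Choose a nonzero polynomial $\gamma$ such that all matrices $\gamma\mathbf T_{S,C}$ are polynomial. Let $n_0$ bound the degrees of $\gamma$ and of all their entries. Choose also a nonzero polynomial $\beta$ such that $\beta\mathbf N^{-1}$ is polynomial. None of these choices depends on $L$.

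Let $L=n\ell$, and let $\mathcal F_n$ be the space of polynomials of degree less than $n$. View $W_k$ as an element of $\mathcal F_n^\ell$. Fix an $\mathbb F_q$-linear complement of $\gamma\mathcal F_n^\ell$ in $\mathcal F_{n+n_0}^\ell$. It has dimension $\ell n_0$. User $k$ draws $\eta_k$ uniformly from this complement and sets
$$w_k=\gamma W_k+\eta_k.$$
Each node draws $z_v$ uniformly from $\mathcal F_{n+n_0}^{\ell\rho_v}$. The messages are the coefficients of the polynomial vector
$$M=\beta\,\mathbf N^{-1}(w,z,0).$$

The dealers send all their messages first. Every other node $v$ uses the identity
$$M_{\mathrm{out}(v)}=(\mathbf N_v^{\rm out})^{-1}\Big(\beta\,(w_v,z_v,0)-\sum_{e\in\mathrm{in}(v)}\mathbf N_{v,e}M_e\Big),$$
where $M_e$ is the vector on link $e$. By causality, the coefficient of $D^\tau$ depends only on the node's own data, the dealers' messages and received coefficients of degree less than $\tau$. The node can therefore send it in round $\tau$.

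**Input sum recovery.** By (9), the server obtains $\beta\sum_kw_k$, and hence $\gamma W_\Sigma+\sum_k\eta_k$. Projecting along the fixed complement gives $\gamma W_\Sigma$, and so $W_\Sigma$.

**Rates.** The degree of $M$ is at most $n+O(1)$. Link $e$ therefore carries $x_eL+O(1)$ symbols. Node $v$ draws $\rho_vL+O(1)$ symbols, and relays draw none.

## VII. Proof of Security

The vector $(w,z)$ is uniform on the space of polynomial vectors of degree less than $n+n_0$. For a listed pair $(S,C)$ and $\Delta\in\mathcal F_n^{\ell|S|}$, translate $(w,z)$ by $\gamma\mathbf T_{S,C}\Delta$. This translation maps the space to itself, so it preserves the distribution.

The translation changes $W_S$ to $W_S+\Delta$. It leaves the inputs and randomness in $C$ unchanged. It changes $M$ by $\beta\gamma M'$, which vanishes on all links at $C$. Hence, for every value of $(O_C,Z_C)$, all values of $W_S$ are equally likely. This proves (2).

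It remains to prove Lemma 5. We use the following published result.

**Noncommutative rank theorem** ([18], [19]). *Let $\mathbb K$ be an infinite field, and let $\mathcal B$ be a linear space of square matrices over $\mathbb K$. Suppose that $\dim\mathcal B(X)\ge\dim X$ for every subspace $X$, where $\mathcal B(X)$ is the span of all images of $X$. Then $\mathcal B\otimes\mathbb K^{k\times k}$ contains an invertible matrix for some $k$.*

For rectangular matrices, the same hypothesis yields an injective matrix. This follows by adding unconstrained columns to make the matrices square. We need a block form of the theorem, which is familiar from the theory of quiver representations [21].

**Lemma 6.** *Let $E_i$ and $F_j$ be finitely many finite-dimensional spaces, with integer multiplicities $u_i,v_j\ge0$. Let $\varphi_1,\varphi_2,\dots$ be finitely many linear maps, each from some $E_i$ to some $F_j$. For subspaces $E_i'\subseteq E_i$, let $F'_j$ be the span of their images in $F_j$. Suppose that every choice of subspaces satisfies*
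$$\sum_jv_j\dim F'_j\ge\sum_iu_i\dim E'_i. \tag{10}$$
*Then, for some $k$, there are matrices $\mathbf X_1,\mathbf X_2,\dots$ such that*
$$\sum_a\varphi_a\otimes\mathbf X_a:\ \bigoplus_iE_i\otimes\mathbb K^{ku_i}\to\bigoplus_jF_j\otimes\mathbb K^{kv_j}$$
*is injective.*

*Proof.* Let $\mathcal B$ be the space of these maps for $k=1$. Given a subspace $X$, let $E'_i$ be the span of all $E_i$-components of its vectors. Then $X\subseteq\bigoplus_iE'_i\otimes\mathbb K^{u_i}$. Using matrices $\mathbf X_a$ with a single nonzero entry shows that $\mathcal B(X)=\bigoplus_jF'_j\otimes\mathbb K^{v_j}$. By (10), the rank theorem applies. ∎

*Proof of Lemma 5.* In this proof all nodes and links are taken in the graph with $C$ deleted. Put $\mathcal N'=\mathcal N\setminus C$.

*Step 1: the left kernel.* A left kernel vector of $\mathbf N_{S,C}$ consists of row vectors $y_k\in\mathbb K^\ell$ for $k\in S$ and $s_v\in\mathbb K^{\ell d_v}$ for $v\notin C$. Set $y_u=0$ for $u\in\mathcal N'\setminus S$. For each helper $h$ and each $u\in\mathcal N'$, introduce $t_{h,u}=s_h-y_u\mathbf J_h$. The kernel equations become
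$$\begin{aligned}
(y_u-y_w)\boldsymbol\Phi_e+s_u\mathbf Q_{u,e}+s_w\mathbf Q_{w,e}&=0&&\text{for }e=(u,w)\text{ between terminals},\\
t_{h,u}\mathbf Q_{h,e}+s_u\mathbf Q_{u,e}&=0&&\text{for }e\text{ between }h\text{ and }u,\\
(s_h-t_{h,u})\mathbf G_h-y_u\mathbf J_h&=0&&\text{for all }h\text{ and }u\in\mathcal N',
\end{aligned}\tag{11}$$
with $\mathbf G_h=\mathbf I$.

We may treat the square matrices $\mathbf G_h$ as free. Indeed, if (11) has only the zero solution for some parameters, then it does so for generic parameters. For these the $\mathbf G_h$ are invertible, and we can replace $\mathbf J_h$ by $\mathbf J_h\mathbf G_h^{-1}$.

After transposition, (11) has the form of Lemma 6, with the following spaces. Each multiplicity is to be scaled by $\ell$.

| Role | Object | Space | Multiplicity |
|---|---|---|---|
| source | $y$ | $\mathbb K^S\subseteq\mathbb K^{\mathcal N'}$ | $1$ |
| source | $s_u$, for a terminal $u$ | $\mathbb K$ | $d_u$ |
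| source | $(s_h,t_h)$, for a helper $h$ | $\mathbb K\oplus\mathbb K^{\mathcal N'}$ | $d_h$ |
| target | link $e$ | $\mathbb K$ | $x_e$ |
| target | helper $h$ | $\mathbb K^{\mathcal N'}$ | $d_h$ |

Fix subspaces of the sources. Let $Y\subseteq\mathbb K^S$ be the first one. Let $B$ be the set of terminals whose subspace is nonzero, and let $E'_h$ be the subspace at helper $h$. Write $\varphi(s,t)=s\mathbf 1-t$, and let $\mathcal E'$ be the set of links whose target receives a nonzero image. Condition (10) reads
$$x(\mathcal E')+\sum_hd_h\big[\dim(\varphi E'_h+Y)-\dim E'_h\big]\ \ge\ \dim Y+d(B). \tag{12}$$

*Step 2: an admissible family.* Regard each coordinate $y_u$ as a linear functional on $Y$. These functionals span the dual of $Y$. Choose a basis $y_{u_1},\dots,y_{u_\nu}$ from among them, where $\nu=\dim Y$.

The *level* of a terminal $u$ is the least $i\ge0$ such that $y_u$ lies in the span of $y_{u_1},\dots,y_{u_i}$. Each of the levels $1,\dots,\nu$ is nonempty and contains only users of $S$.

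For a helper $h$, let $\mathcal Z_h$ be the set of terminals $u\notin B$ for which the coordinate $t_{h,u}$ vanishes on $E'_h$. For each level $i\ge0$ that has a terminal outside $B$, let $A_i$ consist of those terminals and of all helpers $h$ for which $\mathcal Z_h$ contains one of them.

This family is admissible, and its uncovered terminals are exactly $B$. Each positive level either gives a protected set or contains a user of $S\cap B$. Therefore
$$\kappa(\mathcal A)\ge\dim Y. \tag{13}$$

*Step 3: the links.* Let $e\in\mathcal E_{\mathcal A}$. If $e$ joins two terminals $u$ and $w$, then one end lies in $B$ or the ends have different levels. In the latter case $y_u-y_w$ is nonzero on $Y$. If $e$ joins a helper $h$ and a terminal $u$, then $u\notin\mathcal Z_h$. So $u\in B$, or $t_{h,u}$ is nonzero on $E'_h$. In every case $e\in\mathcal E'$, and thus
$$\mathcal E_{\mathcal A}\subseteq\mathcal E'. \tag{14}$$

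*Step 4: the helpers.* The number $m_h$ equals the number of levels that meet $\mathcal Z_h$. We claim that
$$\dim(\varphi E'_h+Y)-\dim E'_h\ge m_h-1. \tag{15}$$
If $\mathcal Z_h$ is empty, this holds because the kernel of $\varphi$ has dimension one.

Otherwise $\varphi$ is injective on $E'_h$. Indeed, $t=s\mathbf 1$ and $t_{h,u}=0$ for some $u$ together force $s=0$. Moreover, every vector in $\varphi E'_h$ is constant on $\mathcal Z_h$.

Choose one terminal of $\mathcal Z_h$ from each of its $m_h$ levels. Subtract the coordinate of the lowest one from each of the others. The resulting $m_h-1$ functionals vanish on $\varphi E'_h$. They are linearly independent on $Y$, because they have distinct positive levels. This proves (15).

Combining (13)–(15) with (4) gives (12). Lemma 6 then gives full row rank for some scale $\ell_0$. Taking direct sums of the parameter matrices gives full row rank for every multiple of $\ell_0$. ∎

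This completes the proof of Theorem 3, and with it the proofs of Theorems 1 and 2.

## VIII. Conclusion

For non-colluding observers, we determined the communication and randomness region of secure aggregation with heterogeneous constraints on every network whose helpers are pairwise nonadjacent deterministic relays or dealers. For fully associated hierarchies, we determined the optimal total randomness rate under arbitrary collusion with the server. In both settings, sufficiently small protected sets and sufficient connectivity let the inputs supply all but a constant amount of the masking entropy. As in [1], this use of inputs as keys depends on their being independent and uniform.

### A. Future Work

Three questions remain open here.

First, Theorem 3 gives only an inner bound for coalitions in a general network. The converse of Section IV needs the equality case of Lemma 2, which can fail when two colluding nodes receive the same information.

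Second, our model excludes links between helpers and randomness at relays. Allowing both may be difficult, since secure unicast with keys generated at intermediate nodes is as hard as multiple-unicast network coding [22].

Third, the scheme with $O(1)$ excess randomness uses a number of rounds proportional to $L$. The optimal tradeoff between rounds and randomness is not determined here.
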